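# A short regret analysis for bandits with groups of similar arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose arms form unknown groups of at least $q$ arms with a common mean. The main theorem of Pesquerel, Saber and Maillard (2021) states that their strategy `IMED-EC` divides the classical logarithmic number of suboptimal pulls by $q$. We give a short proof of this bound. A pathwise inequality replaces the multiple sums of the original analysis. A compactness argument going back to Wald replaces its refined deviation inequality and its integration by parts. The same proof handles exponential families and semi-bounded rewards.

The published statement needs a correction: for every $q$, we show that it fails on an exponential family satisfying all its hypotheses. We prove it for every one-dimensional exponential family when more than $q$ arms are optimal. When exactly $q$ arms are optimal, we use a one-sample integrability condition. The original argument also needs this condition, and Bernoulli, Poisson and Gaussian rewards satisfy it.

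## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among finitely many unknown distributions and collects a reward from the chosen one. The model goes back to Thompson [1933] and Robbins [1952]; see Lattimore and Szepesvári [2020] for a modern account.

A configuration $\nu=(\nu_a)_{a\in\mathcal A}$ consists of distributions from a known family $\mathcal F$, with means $\mu_a$. We write $\mu_*$ for the largest mean and $\mathcal A_*$ for the set of arms attaining it. The arm pulled at time $t$ is $a_t$, and $N_a(t)$ counts the pulls of $a$ up to time $t$.

**Definition 1** (Regret). *The regret at horizon $T$ is $\mathcal R(\nu,T)=\sum_{a}(\mu_*-\mu_a)\,\mathbb E N_a(T)$.*

**Groups of similar arms** A *class* is a level set of $a\mapsto\mu_a$. Following Pesquerel, Saber and Maillard [2021], hereafter [PSM], we let $\mathcal B_q$ be the set of configurations in which every class has at least $q$ arms. The learner is given $q$ but not the classes.

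**Regret lower bounds** Without structure, a uniformly efficient strategy must pull a suboptimal arm $a$ at least $(1-o(1))\log T/\mathcal K_{\mathcal F}(\nu_a\|\mu_*)$ times in expectation [Lai and Robbins, 1985, Burnetas and Katehakis, 1996], where
$$\mathcal K_{\mathcal F}(F\|y)=\inf\{\mathrm{KL}(F\|G):G\in\mathcal F,\ \mathbb E_GX>y\}.$$
[PSM] derive a lower bound for $\mathcal B_q$, which we do not use. Their main result, Theorem 2 there, is that `IMED-EC` achieves $1/q$ times the unstructured rate.

**Existing analyses** `IMED-EC` extends the `IMED` strategy of Honda and Takemura [2015]. For both, the hard step is to count the pulls made while the optimal arms are underestimated. Honda and Takemura prove a deviation inequality for the empirical divergence that improves on the Chernoff bound, and integrate it by parts. [PSM] do the same after factorizing a $(q+2)$-fold sum. Saber, Ménard and Maillard [2021] give a concise analysis of a unimodal variant of `IMED`. It imports a boundary crossing theorem [Maillard, 2018] and leaves a remainder of order $\sqrt{\log T}$.

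For a randomized relative of `IMED`, Qin, Jun and Zhang [2025] observe that the corresponding integral diverges for exponentially distributed rewards, and they modify their algorithm to avoid it. Ramdas [2026] obtains general optimality results for a different policy, using a statistic whose supremum over time is integrable.

**Goal** We want a proof of the `IMED-EC` bound, with a remainder independent of $T$, that needs no refined deviation inequality.

**Outline and contributions** Section 2 recalls the algorithm. Section 3 states the upper bound and compares its proof with earlier ones. Section 4 shows that the statement printed in [PSM] is false, so that some additional hypothesis is unavoidable. The proofs are in the appendices, and none relies on a result of [PSM].

## 2 Information minimization with equivalence classes

We consider the two reward models of [PSM].

**Assumption E** (Exponential family). The members of $\mathcal F$ have densities $p_\theta(x)=e^{\theta x-\psi(\theta)}$ with respect to a measure that is not concentrated at one point. The parameter $\theta$ ranges over an open interval $\Theta$.

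As in the computations of [PSM], the sufficient statistic is the reward itself. We do not need their bound on $\psi''$. The mean $\psi'(\theta)$ is strictly increasing, and $\theta_y$ denotes the parameter with mean $y$. For real $x,y$, set
$$d(x\|y)=\int_{\{u\in\Theta\,:\,x<\psi'(u)<y\}}(\psi'(u)-x)\,du. \tag{1}$$
When $x\le y$ are means of the family, this equals $\mathrm{KL}(p_{\theta_x}\|p_{\theta_y})=\mathcal K_{\mathcal F}(p_{\theta_x}\|y)$. At the boundary, for instance at a Bernoulli empirical mean of $0$, it gives the usual limiting value. The function $d$ is nonnegative, nonincreasing in $x$, nondecreasing in $y$, and zero for $x\ge y$.

**Assumption S** (Semi-bounded rewards). $\mathcal F$ consists of the distributions on $(-\infty,1]$ with mean below $1$ and moment generating function finite near $0$. The map $y\mapsto\mathcal K_{\mathcal F}(\nu_a\|y)$ is continuous for $y<1$. These are Assumptions 3 and 1 of [PSM].

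Let $\hat\mu_a(t)$ be the empirical mean of arm $a$, and let $\hat\mu^*(t)=\max_a\hat\mu_a(t)$. We call the arms attaining this maximum *leaders*. Under Assumption E, the index of arm $a$ is
$$I_a(t)=N_a(t)\,d(\hat\mu_a(t)\|\hat\mu^*(t))+\log N_a(t).$$
Under Assumption S, replace $d(\hat\mu_a(t)\|\cdot)$ by $\mathcal K_{\mathcal F}(\hat\nu_a(t)\|\cdot)$, where $\hat\nu_a(t)$ is the empirical distribution. The divergence term of a leader is again taken to be $0$.

Let $I^*(t)$ be the smallest index of a leader, and let $I(t)$ be the sum of the $q$ smallest indexes.

**Algorithm 1** (`IMED-EC`, from [PSM]). Pull every arm once. Then, for $t\ge|\mathcal A|$, with ties broken arbitrarily:

- if $I^*(t)\le I(t)$, let $a_{t+1}$ be a leader with the fewest pulls;
- otherwise, let $a_{t+1}$ be a non-leader with the smallest index.

**Intuition** The quantity $e^{I_k(t)}$ is $N_k(t)$ times a maximal likelihood ratio. When the optimal arms are underestimated, a suboptimal arm can be pulled only until its count reaches a product of such quantities. Each individual likelihood ratio is a product of i.i.d. factors with mean below one. The only real task is to handle the maximum, and compactness reduces it to finitely many products.

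## 3 Regret analysis

**Assumption H** (One-sample integrability). If $X$ is a single reward from an optimal arm, then $\mathbb E\,e^{d(X\|\lambda)}<\infty$ for every $\lambda<\mu_*$.

This holds for all integer-valued families, all finitely supported families, and Gaussian families with known variance (Proposition 1 in Appendix A).

**Theorem 1** (Upper bound on the number of pulls). *Let $\nu\in\mathcal B_q$, and suppose that one of the following holds:*

1. *Assumptions E and H;*
2. *Assumption E and $|\mathcal A_*|>q$;*
3. *Assumption S.*

*Let $a$ be suboptimal and $0<\varepsilon<(\mu_*-\mu_a)/2$. Under `IMED-EC`, for all $T\ge1$,*
$$\mathbb E N_a(T)\le\frac{\log T}{q\,\mathcal K_{\mathcal F}(\nu_a\|\mu_*)}\,(1+\alpha(\varepsilon))+f(\varepsilon), \tag{2}$$
*where $\alpha(\varepsilon)$ and $f(\varepsilon)$ are finite and independent of $T$, and $\alpha(\varepsilon)\to0$ as $\varepsilon\to0$.*

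Dividing by $\log T$, then letting $T\to\infty$ and $\varepsilon\to0$, gives the asymptotic form.

**Corollary 1** (Asymptotic upper bound). *Under the same hypotheses,*
$$\limsup_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\le\frac1{q\,\mathcal K_{\mathcal F}(\nu_a\|\mu_*)}.$$

**Discussion** Inequality (2) is the conclusion of Theorem 2 of [PSM]. Assumption H is not stated there, but their proof needs the series in their equation (27) to converge. Assumption H says exactly that the *first term* of that series is finite. Theorem 1 therefore covers every case in which the published argument is valid. Case 2 also covers families for which that series diverges.

The proof, in Appendix B, has three steps.

- Lemma 1 reads two inequalities off the algorithm. It is essentially Lemma 4 of [PSM].
- Lemma 2 bounds $N_a(T)$ on every sample path. Its case distinction comes from Honda and Takemura [2015], and the product over optimal arms comes from [PSM]. We summarize each optimal arm by one random variable, in the spirit of the KL-UCB analysis of Lattimore and Szepesvári [2020, Chapter 10]. This removes the multiple sums.
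- Lemma 3 bounds the required moment of that variable. It adapts the finite covering in Wald's [1949] proof of the consistency of maximum likelihood.

The third step is the main simplification. It replaces the deviation inequality of [PSM] for exponential families, the separate one of Honda and Takemura for semi-bounded rewards, and the integration by parts that follows each. Compactness does not give an explicit $f$, and Theorem 2 of [PSM] does not state one. For integer-valued and Gaussian rewards, (9) below gives an explicit value.

## 4 A regret lower bound for IMED-EC

Consider the exponential tilts of the uniform distribution,
$$p_\theta(x)=\frac{\theta e^{\theta x}}{e^\theta-1},\qquad x\in[0,1],\quad\theta\in\mathbb R,\quad p_0=1. \tag{3}$$
The divergences are continuous and $\psi''\le1/4$, so this family satisfies Assumptions 1 and 2 of [PSM]. Empirical means lie almost surely in the mean range $(0,1)$, so no boundary convention is involved.

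**Theorem 2** (Asymptotic lower bound). *Let $q\ge1$. In the family (3), take $q$ arms of mean $\mu_*$ and $q$ arms of mean $\mu$, where $1/2<\mu<\mu_*<1$. There is $\gamma>0$ such that, under `IMED-EC`,*
$$\liminf_{T\to\infty}\frac{\sum_{a\notin\mathcal A_*}\mathbb E N_a(T)}{\log T}\ge\frac1{d(\mu\|\mu_*)}+\gamma.$$

The proof is in Appendix C. Inequality (2) would bound this limit by $1/d(\mu\|\mu_*)$, so Theorem 2 of [PSM] is false as printed.

Taking $q=1$ shows that `IMED` with the parametric index is not asymptotically optimal on every exponential family. This does not affect the theorem of Honda and Takemura, whose index uses the whole empirical distribution.

**Source of the discrepancy** Proposition 1 of [PSM] writes the Kullback–Leibler divergence as a Bregman divergence with its arguments exchanged. For means $x\le\lambda<\mu_*$, formula (1) gives
$$d(x\|\mu_*)=d(x\|\lambda)+d(\lambda\|\mu_*)+(\theta_{\mu_*}-\theta_\lambda)(\lambda-x).$$
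That proposition needs the last term to be at least a constant times $\sqrt{d(x\|\lambda)}$. In the family (3), the last term stays bounded as $x\to0$, whereas $d(x\|\lambda)\to\infty$. This is the singularity that Qin, Jun and Zhang [2025] met as an obstacle in their proof. Theorem 2 shows that for `IMED-EC` it causes additional regret.

## 5 Conclusion

The regret bound of `IMED-EC` follows from a pathwise inequality and a finite cover, in both reward models. For exponential families, it can fail only if exactly $q$ arms are optimal and Assumption H is violated. Theorem 2 shows that such failures occur. We do not claim that every violation of Assumption H produces one.

## References

- A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17:122–142, 1996.
- P. Grünwald and P. Harremoës. Regret and Jeffreys integrals in exp. families. arXiv:0903.5399, 2009.
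- J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research*, 16:3721–3756, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- O.-A. Maillard. Boundary crossing probabilities for general exponential families. *Mathematical Methods of Statistics*, 27:1–31, 2018.
- [PSM] F. Pesquerel, H. Saber and O.-A. Maillard. Stochastic bandits with groups of similar arms. *NeurIPS*, 2021.
- H. Qin, K.-S. Jun and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using Exponential-Kullback Leibler Maillard Sampling. arXiv:2502.14379, 2025.
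- A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
- H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58:527–535, 1952.
- H. Saber, P. Ménard and O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. *NeurIPS*, 2021.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.
- A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

## A Notations and assumptions

**Notations** The $i$-th pull of arm $a$ returns $X_{a,i}\sim\nu_a$. These variables are independent and are defined for all $i\ge1$. We write $\hat\mu_a^n$ and $\hat\nu_a^n$ for the mean and the empirical distribution of $X_{a,1},\dots,X_{a,n}$.

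**The divergence as a maximal likelihood ratio** Under Assumption E, fix a mean $\lambda$ of the family, and put $\bar s=\theta_\lambda-\inf\Theta\in(0,\infty]$. For $0\le s<\bar s$, let
$$L_s(x)=\frac{p_{\theta_\lambda-s}(x)}{p_{\theta_\lambda}(x)}=\exp\int_0^s\big(\psi'(\theta_\lambda-u)-x\big)\,du. \tag{4}$$
The integrand decreases in $u$. Hence $L_s(x)$ has a limit $L_{\bar s}(x)\in[0,\infty]$ as $s\uparrow\bar s$. For the same reason, the supremum of the integral is the integral of the positive part, which is $d(x\|\lambda)$. Since $\log L_s$ is affine in $x$,
$$e^{n\,d(\hat\mu_a^n\|\lambda)}=\sup_{0\le s<\bar s}\ \prod_{i=1}^nL_s(X_{a,i}). \tag{5}$$

The next proposition supplies examples and constants. The proof of Theorem 1 does not use it. Assumption H is a weighted form of the finiteness of the Shtarkov integral, studied by Grünwald and Harremoës [2009], and the computation in (ii) is the change of measure behind the method of types.

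**Proposition 1.** *Under Assumption E, each of the following implies Assumption H.*

*(i) The support has a least point $x_0$, and $x_0$ is an atom.*

*(ii) All members of $\mathcal F$ have densities at most $B$ with respect to Lebesgue measure, or with respect to counting measure on $\mathbb Z$ (where $B=1$ always works).*

*In case (ii), let $k$ be optimal, let $\lambda<\mu_*$ be a mean of the family, and put $\tau=\theta_{\mu_*}-\theta_\lambda$. Then*
$$\mathbb E\big[e^{n\,d(\hat\mu_k^n\|\lambda)}\,\mathbf 1\{\hat\mu_k^n\le\lambda\}\big]\le B(1+1/\tau)\,e^{-n\,d(\lambda\|\mu_*)}. \tag{6}$$

*Proof.* By monotonicity, it suffices to check Assumption H when $\lambda$ is a mean of the family.

(i) For $x\ge x_0$, we have $L_s(x)=e^{-sx}/\mathbb E_{\theta_\lambda}e^{-sX}\le1/\mathbb P_{\theta_\lambda}(X=x_0)$.

(ii) Let $g_\theta$ be the density of a sum of $n$ rewards. Convolution preserves the bound $B$, so (5) gives, almost everywhere on the support,
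$$e^{n\,d(z/n\|\lambda)}g_{\theta_{\mu_*}}(z)=\sup_{\theta\le\theta_\lambda}g_\theta(z)\,\frac{g_{\theta_{\mu_*}}(z)}{g_{\theta_\lambda}(z)}\le B\,e^{-n\,d(\lambda\|\mu_*)-\tau(n\lambda-z)}.$$
Integrating or summing over $z\le n\lambda$ gives (6). The case $n=1$ gives Assumption H. ∎

## B Proof of the regret upper bound

Fix $a$ and $\varepsilon$ as in Theorem 1, and set
$$\lambda=\mu_*-\varepsilon,\qquad\beta=q/|\mathcal A_*|\in(0,1].$$

**Lemma 1** (Empirical bounds). *For $t\ge|\mathcal A|$, the arm $b=a_{t+1}$ satisfies*
$$\log N_b(t)\le\min\{I(t),I^*(t)\}\qquad\text{and}\qquad q\,N_b(t)\,d(\hat\mu_b(t)\|\hat\mu^*(t))\le\log t.$$

*Proof.* If $I^*(t)\le I(t)$, then $\log N_b(t)=I^*(t)$ and the divergence vanishes.

Otherwise, since indexes are nonnegative, the smallest one is at most $I(t)<I^*(t)$. It does not belong to a leader, so it equals $I_b(t)$. Thus $qI_b(t)\le I(t)<I^*(t)\le\log t$, which gives both claims. ∎

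For each optimal arm $k$, define
$$W_k=\sup\big\{n\,e^{n\,d(\hat\mu_k^n\|\lambda)}:n\ge1,\ \hat\mu_k^n\le\lambda\big\},\qquad\sup\emptyset=0.$$
Each $W_k$ depends only on the rewards of arm $k$, so these variables are independent.

**Lemma 2** (Pathwise bound). *For all $T\ge1$,*
$$N_a(T)\le1+\#\{n\ge1:q\,n\,d(\hat\mu_a^n\|\lambda)\le\log T\}+\prod_{k\in\mathcal A_*}W_k^\beta. \tag{7}$$

*Proof.* Consider a pull of $a$, other than the first, at a time $t+1\le T$. Put $n=N_a(t)$. Different pulls give different values of $n$.

If $\hat\mu^*(t)\ge\lambda$, Lemma 1 gives $q\,n\,d(\hat\mu_a^n\|\lambda)\le\log T$.

If $\hat\mu^*(t)<\lambda$, every optimal arm $k$ has $\hat\mu_k(t)<\lambda$, and $e^{I_k(t)}\le W_k$ by monotonicity of $d$. The average of the $q$ smallest indexes is at most the average index in $\mathcal A_*$. Lemma 1 therefore gives
$$n\le e^{I(t)}\le\exp\Big(\beta\sum_{k\in\mathcal A_*}I_k(t)\Big)\le\prod_{k\in\mathcal A_*}W_k^\beta.$$
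Counting the possible values of $n$ proves (7). ∎

**Lemma 3** (Finite cover). *Let $X,X_1,X_2,\dots$ be i.i.d., and let $0<\bar s\le\infty$. Let $(L_s)_{s\in[0,\bar s]}$ be nonnegative measurable functions such that $s\mapsto L_s(X)$ is almost surely continuous. Suppose that:*

*(a) $\mathbb E\,e^{\eta(\lambda-X)}<1$ for some $\eta\in(0,\bar s)$, and $L_s(X)\le e^{s(\lambda-X)}$ for $s<\eta$;*

*(b) $\mathbb E L_s(X)<1$ for every $s>0$;*

*(c) $\mathbb E\sup_sL_s(X)^\beta<\infty$.*

*Then $\mathbb E W^\beta<\infty$, where*
$$W=\sup\Big\{n\prod_{i=1}^nL_s(X_i):s\in[0,\bar s],\ n\ge1,\ X_1+\dots+X_n\le n\lambda\Big\}.$$

*Proof.* To each $s\in[0,\bar s]$ we attach a relatively open neighbourhood $U_s$ and a function $h_s$. We require that $\rho_s:=\mathbb E\,h_s(X)^\beta<1$ and that
$$\prod_{i=1}^nL_r(X_i)\le\prod_{i=1}^nh_s(X_i)\qquad\text{whenever } r\in U_s\text{ and }\sum_{i=1}^n(\lambda-X_i)\ge0. \tag{8}$$

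For $s=0$, take $U_0=[0,\eta)$ and $h_0(x)=e^{\eta(\lambda-x)}$. Both requirements follow from (a) and Jensen's inequality.

For $s>0$, take $h_s=\sup_{r\in U_s}L_r$, so that (8) is automatic. As $U_s$ shrinks to $s$, dominated convergence and (c) give $\rho_s\to\mathbb E L_s(X)^\beta$. This limit is below $1$ by (b) and Jensen's inequality, so a small enough $U_s$ works.

The interval $[0,\bar s]$ is compact in $[0,\infty]$. It is therefore covered by the sets $U_s$ with $s$ in some finite set $J$. By (8) and independence,
$$\mathbb E W^\beta\le\sum_{s\in J}\sum_{n\ge1}n\,\rho_s^{\,n}<\infty.\qquad∎$$

*Proof of Theorem 1, cases 1 and 2.* Apply Lemma 3 to the rewards of an optimal arm $k$ and the functions (4). By (5), $W=W_k$. We check the hypotheses.

(a) The function $\eta\mapsto\mathbb E\,e^{\eta(\lambda-X)}$ has value $1$ and derivative $-\varepsilon$ at $0$. The bound on $L_s$ follows from $\psi'(\theta_\lambda-u)\le\lambda$ in (4).

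(b) For $s<\bar s$, we have $\mathbb E\,e^{-sX}=e^{\psi(\theta_{\mu_*}-s)-\psi(\theta_{\mu_*})}$. Hence
$$\mathbb E L_s(X)=\exp\int_0^s\big(\psi'(\theta_\lambda-u)-\psi'(\theta_{\mu_*}-u)\big)\,du,$$
which decreases strictly from $1$. Fatou's lemma covers $s=\bar s$.

(c) We have $\sup_sL_s(X)=e^{d(X\|\lambda)}$. In case 1, Assumption H applies. In case 2, $\beta<1$. For $u\ge0$ and $0<s<\bar s$, the set $\{x:L_s(x)>e^u\}$ is an open left half-line, of probability at most $e^{-u}$ by (b) and Markov's inequality. These half-lines are nested, so their union satisfies $\mathbb P(d(X\|\lambda)>u)\le e^{-u}$. This gives (c).

In both cases $L_{\bar s}(X)$ is almost surely finite by (c), so continuity also holds at $\bar s$. Thus $\mathbb E W_k^\beta<\infty$.

Every $n$ counted in (7) satisfies $\hat\mu_a^n>\mu_a+\varepsilon$ or $q\,n\,d(\mu_a+\varepsilon\|\lambda)\le\log T$. By the Chernoff bound, the first event has probability at most $e^{-n\delta}$, where $\delta=\mathrm{KL}(p_{\theta_{\mu_a+\varepsilon}}\|p_{\theta_{\mu_a}})>0$. Taking expectations in (7) gives
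$$\mathbb E N_a(T)\le\frac{\log T}{q\,d(\mu_a+\varepsilon\|\mu_*-\varepsilon)}+1+\frac1\delta+\prod_{k\in\mathcal A_*}\mathbb E W_k^\beta.$$
This is (2) with $1+\alpha(\varepsilon)=d(\mu_a\|\mu_*)/d(\mu_a+\varepsilon\|\mu_*-\varepsilon)$, which tends to $1$. ∎

**Remark** In case (ii) of Proposition 1, we can sum (6) over $n$ with weight $n$. Using $\sum_nne^{-nx}\le x^{-2}$ and $\mathbb E W_k^\beta\le(\mathbb E W_k)^\beta$, we obtain the explicit choice
$$f(\varepsilon)=1+\frac1\delta+\left(\frac{B(1+1/\tau)}{d(\mu_*-\varepsilon\|\mu_*)^2}\right)^{q}. \tag{9}$$

*Proof of Theorem 1, case 3.* We use the deterministic duality formula by which the index is computed [Honda and Takemura, 2015]. For $y<1$, and for $F$ on $(-\infty,1]$ with moment generating function finite near $0$,
$$\mathcal K_{\mathcal F}(F\|y)=\max_{0\le s\le1/(1-y)}\mathbb E_F\log\big(1+s(y-X)\big). \tag{10}$$
Lemmas 1 and 2 use only that the divergence is nonnegative, vanishes for leaders, and is nondecreasing in its second argument. They therefore hold with $\mathcal K_{\mathcal F}(\hat\nu^n\|\cdot)$ in place of $d(\hat\mu^n\|\cdot)$.

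By (10), $W_k$ is the variable $W$ of Lemma 3 for $L_s(x)=1+s(\lambda-x)$ and $\bar s=1/(1-\lambda)$. Condition (a) follows as before, using $1+z\le e^z$. Condition (b) reads $1-s\varepsilon<1$. Condition (c) follows from $\mathbb E|X|<\infty$. So $\mathbb E W_k^\beta<\infty$.

Put $\kappa=\mathcal K_{\mathcal F}(\nu_a\|\lambda)/(1+\varepsilon)$, which is positive by (10) because $\lambda>\mu_a$. The objective in (10) is concave in $s$ and zero at $s=0$. Hence there is $s<\bar s$ for which $Z_i=\log L_s(X_{a,i})$ has mean greater than $\kappa$. Let $\bar Z_n$ be the average of $Z_1,\dots,Z_n$. The $Z_i$ are bounded below, so the Chernoff bound gives $\sum_n\mathbb P(\bar Z_n<\kappa)<\infty$.

By (10), $\mathcal K_{\mathcal F}(\hat\nu_a^n\|\lambda)\ge\bar Z_n$. Every $n$ counted in (7) thus satisfies $\bar Z_n<\kappa$ or $qn\kappa\le\log T$. Taking expectations proves (2) with $1+\alpha(\varepsilon)=\mathcal K_{\mathcal F}(\nu_a\|\mu_*)/\kappa$, which tends to $1$ by continuity. ∎

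## C Proof of the regret lower bound

Let $S(T)=\sum_{a\notin\mathcal A_*}N_a(T)$. We show that typical runs already contribute $\log T/d(\mu\|\mu_*)$ to its expectation, and that runs with poor first rewards add a further multiple of $\log T$. Honda and Takemura [2014] use poor first rewards in a similar way to show that Thompson sampling can be suboptimal.

*Proof of Theorem 2.*

**Typical runs.** Fix $y\in(\mu_*,1)$ and $\kappa>d(\mu\|y)$. Each pair $(a_{t+1},N_{a_{t+1}}(t))$ occurs at most once, so $N_{a_{t+1}}(t)\to\infty$. Lemma 1 then gives $I^*(t)\to\infty$, which means that the sample sizes of the leaders tend to infinity. By the strong law of large numbers, almost surely $\hat\mu^*(t)\le y$ for all large $t$.

The strong law also shows that
$$C=\max_{a\notin\mathcal A_*}\ \sup_{n\ge1}\big(n\,d(\hat\mu_a^n\|y)+\log n-\kappa n\big)$$
is almost surely finite. There are $q$ suboptimal arms, so for all large $t$,
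$$I(t)\le\sum_{a\notin\mathcal A_*}I_a(t)\le\kappa S(t)+qC.$$
Some arm has at least $T/(2q)$ pulls by time $T$. Applying Lemma 1 at the last of these pulls gives $\log(T/(2q)-1)\le\kappa S(T)+qC$ for all large $T$. Letting $y\downarrow\mu_*$ and $\kappa\downarrow d(\mu\|\mu_*)$ along a sequence, we obtain
$$\liminf_{T\to\infty}\frac{S(T)}{\log T}\ge\frac1{d(\mu\|\mu_*)}\qquad\text{almost surely.} \tag{11}$$

**Poor first rewards.** The uniform distribution has mean $1/2$. By (5) with $n=1$, for $0<x<1$,
$$e^{d(x\|1/2)}\ge p_{-1/x}(x)\ge\frac1{ex}. \tag{12}$$
Fix a suboptimal arm $b$, and let $G$ be the event that $\hat\mu_b^m\ge1/2$ for all $m\ge1$. A random walk with positive drift stays nonnegative with positive probability, so $\mathbb P(G)>0$. On $G$, we have $\hat\mu^*(t)\ge1/2$ for all $t\ge2q$.

For $n\ge q$, let $G_n$ be the event that $G$ holds and that the first reward of every optimal arm is below $e^{-1}(2n)^{-1/q}$. The density $p_{\theta_{\mu_*}}$ is increasing, so independence gives
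$$\mathbb P(G_n)\ge\frac\gamma n,\qquad\gamma=\frac{\mathbb P(G)}2\left(\frac{p_{\theta_{\mu_*}}(0)}e\right)^q>0.$$
On $G_n$, an optimal arm $k$ with $N_k(t)=1$ satisfies $q\,d(\hat\mu_k(t)\|\hat\mu^*(t))>\log(2n)$ for $t\ge 2q$, by (12). Lemma 1 then forbids a second pull of $k$ up to time $2n$. Hence $S(2n)=2n-q\ge n$ on $G_n$, and
$$\mathbb P(S(T)\ge n)\ge\gamma/n\qquad\text{for }q\le n\le T/2. \tag{13}$$

**Adding the two contributions.** With $M=\lceil\log^2T\rceil$,
$$\mathbb E S(T)=\mathbb E\min\{S(T),M\}+\sum_{n>M}\mathbb P(S(T)\ge n).$$
By (11) and Fatou's lemma, the first term is at least $(1-o(1))\log T/d(\mu\|\mu_*)$. By (13), the second is at least $\gamma\sum_{M<n\le T/2}1/n=(\gamma-o(1))\log T$. ∎
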